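# The Minimax Regret of Decentralized Online Non-convex Optimization on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *decentralized online non-convex optimization*, in which the cost function is the average of Lipschitz functions held by $N$ agents who communicate over links of limited bandwidth. A single player can attain regret $O(\sqrt T)$, but how much communication this rate requires was left open. We determine the minimax regret, up to polylogarithmic factors, for every network, every choice of bandwidths, every horizon $T$ and every fixed dimension $n$. For $T\ge N^2$ it equals $\sqrt{DT}+h^{-1/n}T^{1-1/n}$, where $D$ is the diameter of the network and $h$ is an isoperimetric constant. Thus one bit per link per round suffices in dimensions one and two, while in higher dimensions $\sqrt T$ regret requires bandwidth polynomial in $T$. The upper bound is attained by a new *recursive shortlisting algorithm*, and the lower bound holds for all protocols. We also give a black-box reduction for general metric decision sets. It shows that, apart from delay and a subpolynomial factor, the online problem is no harder than the offline one.

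## 1 Introduction

In Online Convex Optimization (OCO) [1], a player commits to a decision in each of $T$ rounds and then observes a convex cost function. The player is judged by the **regret** against the best fixed decision, whose optimal order is $\sqrt T$. This rate persists when the cost is spread over the agents of a network [2, 3], and even when their messages are compressed [4]. Convexity helps here because a single gradient conveys all that the player needs to know about a cost function.

For Lipschitz costs that need not be convex, exponential weighting gives regret $O(\sqrt{T\log T})$ [5, 6]. Yang, Tan and Wong [7] removed the logarithm by weighting recursively over nested partitions of the decision set; see also [8]. The same rate can be attained with an offline optimization oracle [9, 10]. These methods use the whole cost function. Yang, Tan and Wong proposed the decentralized problem as future work and identified communication as its main obstacle.

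The closest earlier results concern the distributed experts problem with a central coordinator [11, 12, 13]. With $K$ experts, Jia et al. [12] attain average regret $\epsilon$ using $\tilde O(K/\epsilon^2+NT)$ bits. On a grid of $\epsilon^{-n}$ points and with $\tilde O(T)$ bits, this gives regret $\tilde O(T^{(n+1)/(n+2)})$. On general graphs, the bounds in [3, 4, 14] treat convex costs or finitely many arms and are expressed through the spectral gap. For a single player, Eldowa and Gaillard [15] show that two-point feedback and hierarchical discretization can recover full-information rates in low dimensions. We know of no earlier result that determines the regret for non-convex Lipschitz costs under bandwidth limits, even for two agents.

This paper determines it on every network. Let $\mathrm{cap}_t(A,B)$ be the number of bits that a set $A$ of agents can route to a disjoint set $B$ before round $t$. Theorem 4.3 shows that, up to polylogarithmic factors, the minimax regret is

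$$
\sqrt{\min\{D,T\}\,T}\;+\;\max_{t\le T}\ \max_{A,B}\ \frac{\min\{|A|,|B|\}}{N}\cdot\frac{t}{(1+\mathrm{cap}_t(A,B))^{1/n}}.
$$

The two terms add, so bandwidth never multiplies the cost of delay by more than logarithms. The second term is already forced by costs that do not change over time. Theorem 5.3 extends this equivalence between the online and offline problems to general metric spaces.

Our algorithm, Recursive Shortlisting (RS), scatters the layered partition of [7] over the network. Each cell is hosted by a random agent, who keeps a short list of the best points in that cell. Coarse cells are refreshed often and fine cells rarely. The resulting estimates are too crude to act on, but the list at the root contains the perturbed leader with high probability. The agents can then identify the leader by evaluating only that list.

Several ingredients come from earlier work. The multiscale variance bound, with its threshold at $n=2$, goes back to the study of empirical measures [16]. Our routing lemma adapts the embedding method of [17] and the moving cuts of [18]. The two-party simulation in the lower bound follows [19]; see also [18, 20]. The stability argument for the perturbed leader is that of [10]. Small pools of experts and recursion over time blocks were used for memory-bounded learning in [21, 22], and [23] studies learning with few subscribed experts.

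## 2 Problem Setting of Decentralized Online Non-Convex Optimization

The decision set is $\mathcal K=[0,1]^n$ with the maximum norm $\|\cdot\|$. The family $\mathcal F$ consists of all 1-Lipschitz functions $\mathcal K\to[0,1]$. Other norms and scalings change only constants.

The network is a connected undirected graph $(V,E)$ with $N\ge2$ agents and diameter $D$. Each link $e$ has an integer bandwidth $b_e\ge1$. Write $b_{\min}=\min_e b_e$ and $\mu(S)=|S|/N$.

In round $t=1,\dots,T$, where $T\ge2$, agent $v$ chooses $x_{t,v}\in\mathcal K$ and then observes its own function $f_{t,v}\in\mathcal F$. It sends $b_e$ bits over each incident link $e$, and these arrive before round $t+1$. The agents know $T$ and the network, share a source of randomness, and have unrestricted local computation. As in [7], the costs are fixed in advance.

Let $f_t=\frac1N\sum_v f_{t,v}$. The minimax regret is

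$$
R_T^*\overset{\text{def}}{=}\inf_{\text{algorithms}}\ \sup_{(f_{t,v})}\ \max_{v\in V}\left\{\mathbb E\sum_{t=1}^T f_t(x_{t,v})-\min_{x\in\mathcal K}\sum_{t=1}^T f_t(x)\right\}.
$$

Costs are taken to be zero outside rounds $1,\dots,T$. We write $F_{s,v}=\sum_{t\le s}f_{t,v}$ and $F_s=\sum_{t\le s}f_t$.

In the *offline* problem, each agent receives one function in $\mathcal F$. After $t-1$ rounds of communication, each agent outputs an approximate minimizer of the average function. Let $\mathrm{err}(t)$ be the minimax expected suboptimality of the worst agent, and set

$$
\Gamma^{\mathrm{off}}\overset{\text{def}}{=}\max_{1\le t\le T}t\cdot\mathrm{err}(t).
$$

For disjoint non-empty sets $A,B\subseteq V$ and an integer $t\ge1$, define

$$
\mathrm{cap}_t(A,B)\overset{\text{def}}{=}\min_{\varphi}\sum_{e=uv\in E}b_e\big(|\varphi(u)-\varphi(v)|-1\big)_+ .\tag{1}
$$

The minimum is over $\varphi:V\to\{0,\dots,t\}$ with $\varphi=0$ on $A$ and $\varphi=t$ on $B$. This is the dual form of the maximum flow over time [24], although we use only the definition. Finally, let

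$$
\Gamma\overset{\text{def}}{=}\max_{1\le t\le T}\ \max_{A,B}\ \frac{t\,\min\{\mu(A),\mu(B)\}}{(1+\mathrm{cap}_t(A,B))^{1/n}},
\qquad
\Lambda\overset{\text{def}}{=}\lceil\log_2(NT)\rceil.\tag{2}
$$

Taking $t=1$ shows that $\Gamma\ge1/3$. Constants $c,C$ and those in $O(\cdot)$ depend only on $n$. The notation $\tilde\Theta$ also hides powers of $\Lambda$.

## 3 Recursive Shortlisting Online Algorithm

Throughout this section $n\ge2$. We first partition the decision set and the agent set, and then describe and analyze the algorithm.

### 3.1 Set Discretization

Let $m=\lceil\log_2T\rceil<\Lambda$ and $\mathcal X=2^{-m}\{0,\dots,2^m-1\}^n$. Every point of $\mathcal K$ is within $1/T$ of $\mathcal X$.

For $0\le j\le m$, the half-open dyadic cubes of side $2^{-j}$ divide $\mathcal X$ into $2^{nj}$ *cells of layer $j$*. The only cell of layer 0 is the *root*. Let $z_Q$ be the lowest corner of a cell $Q$, let $Q^-$ be its parent, and let $Q_j(x)$ be the layer-$j$ cell containing $x$.

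For a function $g$ and a cell $Q$ other than the root, put $\delta_Q(g)=g(z_Q)-g(z_{Q^-})$. If $g$ is $\lambda$-Lipschitz and $x\in\mathcal X$, then

$$
g(x)-g(0)=\sum_{j=1}^m\delta_{Q_j(x)}(g),
\qquad
|\delta_{Q_j(x)}(g)|\le\lambda2^{-j}.\tag{3}
$$

### 3.2 Set Partition for the Agent Set $V$

The quantity $\Gamma$ refers to only two sets of agents at a time. The next lemma turns it into simultaneous short routes between almost all pairs of agents.

We use Bourgain's theorem [25, 17] in the following form. For every metric $\rho$ on $N\ge2$ points, there is a random real-valued 1-Lipschitz function $\psi$ with $\mathbb E|\psi(u)-\psi(v)|\ge c\rho(u,v)/\log N$ for all $u,v$, where $c$ is absolute. Below, $\operatorname{avg}$ denotes the uniform average over agents or over ordered pairs of agents.

**Lemma 3.1.** *Let $\Gamma'=C_0\Lambda^2\Gamma$, where $C_0\ge3$ is a sufficiently large absolute constant. Let $\ell\le T$ be a positive integer, and let $0<\theta\le1$ and $s\ge1$ satisfy $\theta\ell\ge s\Gamma'$. There are weights $w_\pi\ge0$ on the directed simple paths $\pi$ with at most $\ell$ links, trivial paths included, such that*

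$$
q(u,v)\overset{\text{def}}{=}\sum_{\pi:u\to v}w_\pi\le1,
\qquad
\operatorname{avg}q\ge1-\theta,
\qquad
\frac1{N^2}\sum_{\pi\ni e}w_\pi\le\frac{\theta\ell b_e}{s^n}
\quad\text{for all }e.
$$

**Proof:** For link lengths $y_e\ge0$, let $Y=\sum_e b_ey_e$. Let $d_y(u,v)$ be the least length of a path from $u$ to $v$ with at most $\ell$ links, or $\infty$ if there is none. We first show that

$$
\operatorname{avg}\min\{\ell,d_y\}\le\Gamma'(1+Y)^{1/n}.\tag{4}
$$

Let $\rho$ be the shortest-path metric for the lengths $1+\lfloor y_e\rfloor$, truncated at $\ell$. These lengths are at least 1 and at least $y_e$, so $\rho\ge\min\{\ell,d_y\}$.

Bourgain's theorem gives a function $\psi$, 1-Lipschitz for $\rho$, with $\operatorname{avg}\rho\le C\Lambda\operatorname{avg}|\psi(u)-\psi(v)|$. Subtract a median value of $\psi$ and change its sign if necessary. We may then assume that $\mu(\psi>0)\le1/2$ and $\operatorname{avg}|\psi(u)-\psi(v)|\le4\operatorname{avg}\psi_+$.

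The function $\varphi=\lceil\psi_+\rceil$ takes values in $\{0,\dots,\ell\}$ and changes by at most $1+\lfloor y_e\rfloor$ across $e$. Put $A=\{\varphi=0\}$ and $B_t=\{\varphi\ge t\}$ for $1\le t\le\ell$. If $B_t$ is non-empty, then $\min\{\varphi,t\}$ is admissible in (1), so $\mathrm{cap}_t(A,B_t)\le Y$. Since $\mu(B_t)\le\mu(A)$, definition (2) gives

$$
\operatorname{avg}\psi_+\le\sum_{t=1}^{\ell}\mu(B_t)\le\Gamma(1+Y)^{1/n}\sum_{t=1}^{\ell}\frac1t.
$$

This proves (4).

Now maximize $\operatorname{avg}q$ subject to the first and third constraints of the lemma. By linear programming duality, with multiplier $y_e/\ell$ for link $e$, the optimum is

$$
\min_{y\ge0}\left\{\frac{\theta Y}{s^n}+1-\frac1\ell\operatorname{avg}\min\{\ell,d_y\}\right\}.
$$

Suppose that some $y$ gives a value below $1-\theta$, and write $\operatorname{avg}\min\{\ell,d_y\}=\kappa\theta\ell$. Then $Y<s^n(\kappa-1)$. Hence $\kappa>1$ and $1+Y<s^n\kappa\le(s\kappa)^n$. Inequality (4) now gives $\theta\ell<s\Gamma'$, a contradiction. ∎

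Set

$$
\ell_0=\lceil8\Lambda\Gamma'\rceil,\qquad a_0=C_1\Lambda^4\ell_0,\qquad \ell_i=2^i\ell_0,\qquad a_i=2^ia_0,
$$

where $C_1$ is a large integer constant. Thus $a_0=O(\Lambda^7\Gamma)$. A *scale* is an integer $i\ge1$ with $2a_i\le T$. Every scale satisfies $i<m$ and $\ell_i\le T$.

For each scale $i$ and each $1\le j\le i$, apply Lemma 3.1 with

$$
\ell=\ell_i,\qquad s=2^j,\qquad\theta=\theta_{ij}\overset{\text{def}}{=}\frac{2^{j-i}}{8\Lambda}.
$$

Denote the resulting function $q$ by $q_{ij}$, and let $H_{ij}=\{u:\frac1N\sum_vq_{ij}(u,v)\ge\frac34\}$. Markov's inequality gives $\mu(V\setminus H_{ij})\le4\theta_{ij}$.

**Groups.** At scale $i$, put an agent in group $S_{ij}$ if $j$ is the largest index for which it belongs to $H_{ij}$. Put it in $S_{i0}$ if there is no such index. For $j<i$ the group $S_{ij}$ is disjoint from $H_{i,j+1}$, so

$$
\mu(S_{ij})\le2^{j-i}\qquad(0\le j\le i).\tag{5}
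$$

**Hosts.** Let $H$ be the intersection of the sets $H_{ii}$ over all scales, with $H=V$ if there are none. Then $\mu(H)\ge1/2$. Each cell is assigned a permanent *host*, drawn independently and uniformly from $H$.

### 3.3 The Recursive Shortlisting (RS) Online Algorithm

Let $M=4\Lambda$ and $\beta=C_2\Lambda^3a_0$, where $C_2$ is a large constant. Time is divided into *epochs* of $\tau$ rounds. Here $\tau$ is an even integer of order $D+\Lambda^2/b_{\min}$, large enough for Lemma 3.2.

Using shared randomness, the agents draw a single perturbation

$$
\xi(x)=\langle y,x\rangle-\beta\zeta(x),\qquad x\in\mathcal X.
$$

The vector $y$ is uniform on $[0,\sigma]^n$ with $\sigma=\sqrt{\tau T}$. The $\zeta(x)$ are independent exponential variables of mean 1.

A *summary* assigns a coefficient $c(Q)$ to each cell other than the root. The *score* of a point $x$ is $\xi(x)+\sum_{j=1}^mc(Q_j(x))$. The *shortlist* of a cell $Q$ consists of its $M$ points of smallest score, or all its points if there are fewer. Ties have probability zero.

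The host of $Q$ stores $c(Q)$ and the shortlist. With each listed point it stores the sum of that point's coefficients over cells strictly inside $Q$. The shortlist of $Q$ depends only on $\xi$ and on coefficients strictly inside $Q$. It can be computed from the data stored for the children of $Q$.

The algorithm builds summaries $\Sigma(i,p)$ that approximate $F_{pa_i}$. For $p\le0$ all coefficients are zero, and no communication is needed. For $p\ge1$ with $(p+1)a_i\le T$, the summary is built in rounds $pa_i+1,\dots,(p+1)a_i$. It starts from a copy of $\Sigma(i+1,p')$, where $p'=\lfloor p/2\rfloor-1$. That summary is already complete, because $(p'+1)a_{i+1}\le pa_i$. The part still to be added is the average of the functions

$$
g_v=F_{pa_i,v}-F_{p'a_{i+1},v},
$$

each of which is $3a_i$-Lipschitz.

Finally, let $\hat F_s=\frac1N\sum_v2^{-m}\lfloor2^mF_{s,v}\rfloor$, so that $0\le F_s-\hat F_s<2^{-m}$.

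---

**Algorithm 1: Recursive Shortlisting (RS)**

*Even rounds* are assigned cyclically to $i=1,\dots,\Lambda$. Scale $i$ uses its rounds to build each $\Sigma(i,p)$ by the following *update*.

1. For every cell $P$ of a layer $j\in\{1,\dots,i\}$, draw a *reporter* independently, using shared randomness. It equals each agent of $S_{ij}$ with probability $2^{i-j}/N$. With the remaining probability there is no reporter. This is possible by (5).
2. For every cell $Q\supseteq P$ of a layer $k\in\{1,\dots,j\}$, the reporter $v$ computes
$$X_{P,Q}=2^{j-i}\,2^{-n(j-k)}\,\delta_Q(g_v).$$
It rounds these numbers to multiples of $2^{-nm}$ and sends them to the host of $P$ in one message. If there is no reporter, they are zero.
3. For $j=i,\dots,1$, the host of each layer-$j$ cell $Q$ does the following.
   - For each non-root $Q'\supseteq Q$, it computes the sum of the rounded $X_{P,Q'}$ over $P\subseteq Q$. It uses its own report and, if $j<i$, its children's messages.
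   - It adds the sum for $Q'=Q$ to $c(Q)$.
   - If $j<i$, it recomputes its shortlist from its children's messages.
   - It sends the sums, $c(Q)$ and its shortlist with the stored values to the host of $Q^-$.
4. The host of the root recomputes its shortlist.

*Odd rounds* use a breadth-first tree rooted at the host of the root. In epochs 1 and 2, all agents play the minimizer of $\xi$. For $k\ge1$, epoch $k+1$ proceeds as follows, with $s=k\tau$.

5. The host of the root broadcasts the root shortlist of $\Sigma(1,\lfloor s/a_1\rfloor-1)$.
6. The agents sum along the tree to evaluate $\hat F_s$ on this list.
7. The host broadcasts the listed point minimizing $\hat F_s+\xi$. All agents play it throughout epoch $k+2$.

---

### 3.4 Regret Analysis for RS

We split the analysis into two parts. First we show that RS reproduces the leaders

$$
u_k\overset{\text{def}}{=}\arg\min_{x\in\mathcal X}\{\hat F_{k\tau}(x)+\xi(x)\}
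$$

with a lag of two epochs. Then we bound the regret of these leaders.

We use the scheduling theorem of Leighton, Maggs and Rao [26]. Suppose that packets have prescribed simple paths of at most $d$ links, and that each link lies on at most $r$ paths. Then the packets can be delivered in $O(r+d)$ steps, with at most one packet crossing each link per step.

**Lemma 3.2.** *With probability at least $1-1/T$, all messages of Algorithm 1 can be delivered in the allotted rounds.*

**Proof:** Steps 5–7 each involve a string of $O(\Lambda^2)$ bits. For Step 6, each agent packs its integers $\lfloor2^mF_{s,v}(x)\rfloor$ into one long integer, padded to prevent overflow. Sums are forwarded starting from the least significant digits. All three steps can therefore be pipelined in $O(D+\Lambda^2/b_{\min})$ rounds.

Now consider an update at scale $i$. Every transmitted number is a multiple of $2^{-nm}$ of magnitude $T^{O(1)}\Lambda^2$, so each message has $O(\Lambda^2)$ bits.

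We route each message through a random intermediate agent, as in [27]. Give a reporter from $S_{ij}$ *type* $j$, and give every host type $i$. If a message has ends $u,u'$ of types $j,j'$, then $u\in H_{ij}$ and $u'\in H_{ij'}$. Hence

$$
\sum_v\min\{q_{ij}(u,v),q_{ij'}(u',v)\}\ge\sum_v\big(q_{ij}(u,v)+q_{ij'}(u',v)-1\big)\ge N/2.
$$

Choose $v$ with probability proportional to this minimum. Each end then chooses a path to $v$ with probability proportional to the path weights of its type. Join the two paths and remove cycles.

Conditionally on the locations of both ends, an end uses a path $\pi$ starting at its location with probability at most $2w_\pi/N$. Suppose that an end of type $j$ is located at each agent with probability at most $\kappa/N$. By Lemma 3.1, its path contains $e$ with probability at most $2\kappa\theta_{ij}\ell_ib_e2^{-nj}$.

For a reporter, $\kappa=2^{i-j}$ and this bound is $2^{-nj}\ell_ib_e/(4\Lambda)$. For a host, $\kappa=2$ and the bound is $2^{-ni}\ell_ib_e/(2\Lambda)$.

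Divide the update into $1+2^ni$ stages. One stage contains all reports. Each other stage contains the messages from cells with a given layer and a given position inside their parent. Within a stage, different messages involve different cells, so their routes are independent. A stage has at most $2\cdot2^{ni}$ host ends and at most $2^{nj}$ reporters of type $j$. Thus the expected number of its routes through $e$ is at most $\ell_ib_e$.

By the Chernoff bound, this number exceeds $6n\ell_ib_e$ with probability at most $2^{-6n\ell_i}\le2^{-96n\Lambda}$. There are at most $T$ updates, $2^n\Lambda$ stages per update and $N^2$ links. So, with probability at least $1-1/T$, no such excess occurs.

Treat $e$ as $b_e$ parallel one-bit links and spread the routes evenly over them. By the scheduling theorem, a stage takes $O(\ell_i)$ packet steps, each lasting $O(\Lambda^2)$ rounds. All agents can compute the schedule, since the routes depend only on shared randomness. An update therefore needs $O(\Lambda^3\ell_i)$ rounds. It has $a_i/(2\Lambda)=C_1\Lambda^3\ell_i/2$ rounds available, which suffices for large $C_1$. ∎

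If the event in Lemma 3.2 fails, the agents play arbitrarily. In the next two lemmas, the summaries are those defined by Steps 1–4, whether or not they can be delivered in time.

**Lemma 3.3.** *With probability at least $1-1/T$, every summary $\Sigma(i,p)$ satisfies, for all $x\in\mathcal X$,*

$$
\left|\sum_{j=1}^mc(Q_j(x))-\big(F_{pa_i}(x)-F_{pa_i}(0)\big)\right|\le C\Lambda^3a_0.
$$

**Proof:** Fix an update at scale $i$ and a cell $Q$ of layer $k\in\{1,\dots,i\}$. Put $g=\frac1N\sum_vg_v$. Up to a total rounding error of at most 1, the update adds $\sum_{P\subseteq Q}X_{P,Q}$ to $c(Q)$. The terms of this sum are independent.

For each $j\in\{k,\dots,i\}$ there are $2^{n(j-k)}$ terms with $P$ in layer $j$. Their total expectation is $\frac1N\sum_{v\in S_{ij}}\delta_Q(g_v)$. By (3), each has absolute value at most $3a_02^{-(n-1)(j-k)}$. Since $n\ge2$, the squares of all these bounds sum to

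$$
\sum_{j=k}^i9a_0^2\,2^{-(n-2)(j-k)}\le9a_0^2\Lambda.
$$

Apply Hoeffding's inequality and a union bound over the at most $T2^{nm}$ pairs of an update and a cell. With probability at least $1-1/T$, every such sum is within $C\Lambda a_0$ of its expectation.

The expectation omits only the groups $S_{ij}$ with $j<k$. By (5), their total measure is at most $2^{k-i}$. By (3), they contribute at most $2^{k-i}\cdot3a_i2^{-k}=3a_0$ to $\delta_Q(g)$. Hence the increment of $c(Q)$ is within $C\Lambda a_0$ of $\delta_Q(g)$.

The layers $k>i$, which are not updated, contribute at most $3a_i2^{-i}=3a_0$ to $g(x)-g(0)$. So one update introduces an error of at most $C\Lambda^2a_0$ at any point. Every summary arises from a zero summary, which is exact, by a chain of at most $\Lambda$ updates. ∎

**Lemma 3.4.** *With probability at least $1-2/T$, the list broadcast in Step 5 contains $u_k$ for every $k$.*

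**Proof:** Fix $k$, and let $s=k\tau$ and $U=\hat F_s+\xi$. We claim that, with probability at least $1-T^{-2}$, at most $M$ points satisfy $U(x)\le\min U+\beta$.

We may assume that $|\mathcal X|>M$. Condition on $y$, on the set of the $M$ best points for $U$, and on $\zeta$ at all other points. Let $\omega$ be the least value of $U$ among those other points. The remaining $M$ exponential variables are independent, each conditioned to exceed a threshold. By memorylessness, each of the corresponding points has $U(x)<\omega-\beta$ with probability at least $1/e$. The claim holds if any of them does. It therefore fails with probability at most $(1-1/e)^M\le T^{-2}$.

Assume that the claim holds for all $k$ and that the event of Lemma 3.3 holds. The summary used in Step 5 omits at most $2a_1=4a_0$ of the first $s$ rounds. If $C_2$ is large enough, its score is within $\beta/2$ of $U$ plus a constant. Every point whose score is at most that of $u_k$ then satisfies $U(x)\le\min U+\beta$. There are at most $M$ such points, so $u_k$ is on the root shortlist. ∎

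**Lemma 3.5.** *Suppose that $\tau\le T$. Playing $u_{k-2}$ in every epoch $k$ gives expected regret at most $C(\sqrt{\tau T}+\beta\Lambda)$.*

**Proof:** We begin with the stability argument of [10]. Let $U$ be any function on $\mathcal X$, and let $g$ be $\lambda$-Lipschitz. Let $x(y)$ minimize $U+\langle y,\cdot\rangle$, and let $x'(y)$ minimize $U+g+\langle y,\cdot\rangle$. Put $d=\|x(y)-x'(y)\|$. Then $x(y)$ is within $\lambda d$ of optimal for the second objective.

For a coordinate $r$, let $z_r^\pm$ be the $r$-th coordinate of $x'(y\pm2\lambda e_r)$. Comparing these two minimizers with $x'(y)$ and with $x(y)$ gives

$$
z_r^+\le x'_r(y)\le z_r^-,
\qquad
z_r^+-d/2\le x_r(y)\le z_r^-+d/2.
$$

Therefore $d\le2\sum_r(z_r^--z_r^+)$. As functions of $y_r$, the quantities $z_r^-$ and $z_r^+$ take values in $[0,1]$ and are translates of each other by $4\lambda$. Integrating over $y_r\in[0,\sigma]$ gives $\mathbb E(z_r^--z_r^+)\le4\lambda/\sigma$. Hence

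$$
\mathbb E\,d\le8n\lambda/\sigma.\tag{6}
$$

Let $g_k=\hat F_{k\tau}-\hat F_{(k-1)\tau}$. Distinct grid points are at least $2^{-m}$ apart, so $g_k$ is Lipschitz on $\mathcal X$ with constant $\tau+2\le3\tau$. Condition on $\zeta$ and apply (6) to $g_{k-1}+g_k$. This yields

$$
\mathbb E\big[g_k(u_{k-2})-g_k(u_k)\big]\le144n\tau^2/\sigma.
$$

The be-the-leader inequality [28], which follows by induction on the number of epochs, gives

$$
\sum_kg_k(u_k)\le\min_{\mathcal X}\hat F_T+\max\xi-\min\xi.
$$

Moreover, $\mathbb E[\max\xi-\min\xi]\le n\sigma+\beta(1+\ln|\mathcal X|)$. There are at most $2T/\tau$ epochs, and rounding and discretization add $O(1)$. Substituting $\sigma=\sqrt{\tau T}$ completes the proof. ∎

By Lemmas 3.2 and 3.4, all agents play the sequence of Lemma 3.5 except with probability $3/T$. The exceptional event adds at most 3 to the expected regret. If $\tau>T$, the trivial bound $T\le\sqrt{\tau T}$ applies. Since $\beta\Lambda=O(\Lambda^{11}\Gamma)$, we obtain the following theorem.

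**Theorem 3.6.** *For $n\ge2$, RS guarantees every agent an expected regret of at most*

$$
C\sqrt{\big(D+\Lambda^2/b_{\min}\big)T}+C\Lambda^{11}\Gamma.
$$

## 4 Lower Bound and Minimax Regret

### 4.1 Regret Lower Bound

The first lemma does not use the geometry of the cube.

**Lemma 4.1.** *Let $\mathcal K$ be any compact metric space of diameter 1, and let $\mathcal F$ be its 1-Lipschitz functions into $[0,1]$. Then*

$$
R_T^*\ge\Gamma^{\mathrm{off}}
\qquad\text{and}\qquad
R_T^*\ge c\sqrt{\min\{D,T\}\,T},
$$

*where $c$ is absolute.*

**Proof:** Feed the offline inputs to an online algorithm in each of the first $t$ rounds, and feed zero afterwards. Each agent outputs its decision from a uniformly random one of these $t$ rounds. This shows that $t\cdot\mathrm{err}(t)\le R_T^*$.

For the second bound, let $\ell=\min\{\lceil D/2\rceil,T\}$. Among two agents at distance $D$, one, say $v$, is at distance at least $\ell$ from at least half of the agents. Choose $x_0,x_1\in\mathcal K$ at distance 1.

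In each of $\lfloor T/\ell\rfloor$ blocks of $\ell$ rounds, toss a fair coin. According to the outcome, give all these distant agents the cost $\operatorname{dist}(x,x_0)$ or the cost $1-\operatorname{dist}(x,x_0)$. All other costs are zero.

The decisions of $v$ within a block are independent of that block's coin. Comparing with the better of $x_0$ and $x_1$ gives expected regret at least $\frac\ell4\mathbb E|\sum_k\epsilon_k|$, where the $\epsilon_k$ are $\lfloor T/\ell\rfloor$ independent signs. This is at least $c\sqrt{\ell T}$. ∎

The next lemma uses the set-disjointness theorem [29, 30]. Two players with shared randomness must exchange $\Omega(K)$ bits to decide, with error at most $1/3$, whether their subsets of $\{1,\dots,K\}$ intersect.

**Lemma 4.2.** *For $\mathcal K=[0,1]^n$, we have $\Gamma^{\mathrm{off}}\ge c\,\Gamma$.*

**Proof:** Take $t,A,B$ attaining (2), and take $\varphi$ attaining $Y=\mathrm{cap}_t(A,B)$. Shrink the larger set so that $\mu(A)=\mu(B)=w$. Let $t'=\lceil t/2\rceil$.

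*Simulation.* Suppose that Alice knows the inputs of all agents outside $B$, and Bob knows those of all agents outside $A$. We show that, by exchanging at most $2Y$ bits, they let Alice compute the output of an agent of $A$ after $t'-1$ rounds.

The *view* of an agent consists of its input and the messages it has received. The players maintain the following invariant. After $s$ rounds, Alice knows the views of agents with $\varphi\le t-1-s$, and Bob knows those of agents with $\varphi\ge s+1$. This holds for $s=0$.

Let $s\le(t-1)/2$, so that every view is known to at least one player. To advance one round, Alice lacks only the messages from $u'$ to $u$ with $\varphi(u)<t-1-s<\varphi(u')$. Bob sends her these. A link $uu'$ qualifies for at most $(|\varphi(u)-\varphi(u')|-1)_+$ values of $s$, so Bob sends at most $Y$ bits in total. By symmetry, so does Alice.

*Hard instance.* Let $k=\lceil(C_3(1+Y))^{1/n}\rceil$ for a large absolute constant $C_3$. Put $K=k^n$ and $r=1/(2k)$. Divide $\mathcal K$ into $K$ equal cubes with centers $z_1,\dots,z_K$, and let $\psi_j(x)=(r-\|x-z_j\|)_+$. At most one $\psi_j$ is positive at any point.

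Given sets $I_A,I_B\subseteq\{1,\dots,K\}$, assign the function $1-\sum_{j\in I_A}\psi_j$ to the agents in $A$. Assign $1-\sum_{j\in I_B}\psi_j$ to those in $B$, and the constant 1 to all others. All these functions belong to $\mathcal F$.

If the sets intersect, the average function has minimum $1-2wr$. Its value at $x$ is at least $1-wr$ unless $\psi_j(x)>0$ for some $j\in I_A\cap I_B$.

Suppose that $\mathrm{err}(t')<wr/4$. When the sets intersect, Markov's inequality shows that the simulated output identifies a common index with probability at least $3/4$. Alice and Bob can check a proposed index with $O(\log K)$ further bits. They therefore solve disjointness with $2Y+O(\log K)$ bits. This is impossible for large $C_3$, because $K\ge C_3(1+Y)$. Hence $\Gamma^{\mathrm{off}}\ge t'wr/4\ge c\,\Gamma$. ∎

We can now state the main result.

**Theorem 4.3.** *For every $n\ge1$, every network and every $T\ge2$,*

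$$
c\Big(\sqrt{\min\{D,T\}\,T}+\Gamma\Big)\ \le\ R_T^*\ \le\ C\Lambda^{11}\Big(\sqrt{\min\{D,T\}\,T}+\Gamma\Big).
$$

*The same bounds hold with $\Gamma^{\mathrm{off}}$ in place of $\Gamma$. For $n\le2$, we have $R_T^*=\tilde\Theta(\sqrt{\min\{D,T\}\,T})$ for all bandwidths.*

**Proof:** Lemmas 4.1 and 4.2 give the lower bounds and show that $\Gamma\le C\Gamma^{\mathrm{off}}$. For $n\ge2$, the upper bounds follow from Theorem 3.6 and $R_T^*\le T$.

Summing (1) along a shortest path from $A$ to $B$ gives $\mathrm{cap}_t(A,B)\ge t-D$. Treating $t<2D$ and $t\ge2D$ separately, we get $\Gamma\le D+\sqrt T$ when $n=2$. This proves the last statement for $n=2$. The upper bounds for $n=1$ follow by adding an unused coordinate. ∎

### 4.2 Results for Specific Networks

For long horizons, only ordinary cuts matter. Let $b(\partial S)$ be the total bandwidth of the links leaving $S$, and define

$$
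h\overset{\text{def}}{=}\min_{0<\mu(S)\le1/2}\frac{b(\partial S)}{\mu(S)^n}.
$$

**Corollary 4.4.** *We have $h^{-1/n}T^{1-1/n}\le\Gamma\le N+2h^{-1/n}T^{1-1/n}$. In particular, for $T\ge N^2$,*

$$
R_T^*=\tilde\Theta\big(\sqrt{DT}+h^{-1/n}T^{1-1/n}\big).
$$

**Proof:** The lower bound follows from $1+\mathrm{cap}_T(S,V\setminus S)\le T\,b(\partial S)$.

For the upper bound, fix $A,B$ and let $w=\min\{\mu(A),\mu(B)\}$. Every cut separating them has bandwidth at least $hw^n$. By the max-flow min-cut theorem, there are at least $hw^n$ simple paths from $A$ to $B$, counted with multiplicity, that use each link $e$ at most $b_e$ times. Each path contributes at least $t-N$ to (1).

So $\mathrm{cap}_t(A,B)\ge hw^nt/2$ for $t\ge2N$, and the corresponding term of (2) is at most $2h^{-1/n}T^{1-1/n}$. The terms with $t<2N$ are at most $N$. ∎

When every link has bandwidth $b$ and $T\ge N^2$, the corollary gives the following rates.

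| Network | Order of $h$ | Minimax regret, up to logarithms |
|---|---|---|
| Path | $b$ | $\sqrt{NT}+T(bT)^{-1/n}$ |
| Square grid | $b\sqrt N$ | $N^{1/4}\sqrt T+T(b\sqrt N\,T)^{-1/n}$ |
| Star or bounded-degree expander | $bN$ | $\sqrt T+T(bNT)^{-1/n}$ |
| Complete graph | $bN^2$ | $\sqrt T+T(bN^2T)^{-1/n}$ |

We make three observations. First, on a fixed graph with $n\ge3$, the centralized rate $O(\sqrt T)$ requires $b=\Omega(T^{n/2-1})$. By Theorem 3.6, bandwidth $T^{n/2-1}\log^{11n}T$ attains this rate with no logarithmic loss in the regret.

Second, the spectral gap does not determine the regret. Expanders and complete graphs both have constant gap, yet their bandwidth terms differ by a factor of order $N^{1/n}$.

Third, ordinary cuts do not suffice at short horizons. Take a path $v_1,\dots,v_{3t}$ of arbitrarily large bandwidth, and add one-bit links from $v_1$ to all its non-neighbors. Then $D\le2$ and $h$ is arbitrarily large. The function $\varphi(v_k)=\min\{(k-t)_+,t\}$ nevertheless gives $\mathrm{cap}_t\le N^2$ between the first and last thirds of the path. For $T=N$, the regret is therefore $\Omega(T^{1-2/n})$, which is polynomially larger than $\sqrt T$ when $n\ge5$.

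## 5 Online-to-Offline Reduction for General Decision Sets

Now let $\mathcal K$ be any compact metric space of diameter 1, with $\mathcal F$ as in Lemma 4.1. We use an offline protocol as a black box and apply exponential weighting recursively in time.

In this section $\mathcal X$ is a finite $1/T$-net of $\mathcal K$, and all constants are absolute. We redefine

$$
\Lambda=\lceil\log_2(NT|\mathcal X|)\rceil,\qquad
k=\Big\lceil e^{\sqrt{\ln T\ln\Lambda}}\Big\rceil,\qquad
L=\lceil\log_kT\rceil,\qquad
M=4k\Lambda.
$$

The epoch length $\tau$ is a sufficiently large multiple of $2LM$ of order $D+LM\Lambda$. We assume that $\tau\le T$, since otherwise the regret is at most $\sqrt{\tau T}$, which is within the bound of Theorem 5.3. Set

$$
\alpha=4kLM(\Gamma^{\mathrm{off}}+1),\qquad
B=C_4\Lambda\sqrt{\tau T},\qquad
\beta_i=(6\Lambda)^i\max\{kB,16k^2\alpha\},
$$

where $C_4$ is a large constant.

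For $0\le i\le L$, divide time into *level-$i$ blocks* of $k^i$ epochs. Write $F_J=\sum_{t\in J}f_t$. A level-$i$ block with $i\ge1$ has sub-blocks $J_1,\dots,J_k$. To $J_j$ we attach the distribution

$$
p_j(x)\propto\exp\big(-U_j(x)/\beta_{i-1}\big)\quad(x\in\mathcal X),
\qquad
U_j=\sum_{j'<j,\ j'\equiv j\ (\mathrm{mod}\ 2)}F_{J_{j'}}.
$$

Fix one agent as the *coordinator*.

**Lemma 5.1.** *Using only even rounds, the coordinator can obtain a pool of $M$ independent points before each sub-block $J_j$ within the horizon begins. The law of each point is within total variation distance $1/(2k)$ of $p_j$.*

**Proof:** For $j\le2$ the distribution is uniform and is sampled directly. For $j\ge3$, each agent knows its part of $U_j$ before $J_{j-1}$ begins. Share the even rounds equally among the levels. During $J_{j-1}$, the agents can then make $M$ offline runs of $t_i=k^{i-1}\tau/(2LM)\le T$ rounds each.

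For one run, draw shared independent standard Gumbel variables $\gamma(z)$ for $z\in\mathcal X$. The minimizer of $W=U_j-\beta_{i-1}\gamma$ over $\mathcal X$ has law $p_j$. Put $\lambda=k^i\tau$ and

$$
\xi(x)=\min_{z\in\mathcal X}\{\lambda\operatorname{dist}(x,z)-\beta_{i-1}\gamma(z)\}.
$$

Each agent adds $\xi$ to its part of $U_j$. The result is $2\lambda$-Lipschitz, so it belongs to $\mathcal F$ after division by $2\lambda$ and a shift. An offline protocol thus gives the coordinator a point $x$ whose expected suboptimality for $U_j+\xi$ is at most $2\lambda(\Gamma^{\mathrm{off}}+1)/t_i=\alpha$.

The coordinator keeps a point $z$ attaining the minimum in $\xi(x)$. We have $W(z)\le U_j(x)+\xi(x)$ and $\min(U_j+\xi)\le\min W$. Hence $\mathbb E[W(z)-\min W]\le\alpha$.

By the Gumbel-max formula, a given point $z'$ beats all others by more than $\Delta$ with probability at least $p_j(z')e^{-\Delta/\beta_{i-1}}$. So the two best values of $W$ are within $\Delta$ with probability at most $\Delta/\beta_{i-1}$. Take $\Delta=4k\alpha$. Then $z$ fails to be the exact minimizer with probability at most $\alpha/\Delta+\Delta/\beta_{i-1}\le1/(2k)$. ∎

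All agents will play the same points. Let $\mathrm{cost}(J)$ be their expected cost on a block $J$, conditionally on all the pools.

**Lemma 5.2.** *Using only odd rounds, the agents can ensure that $\mathrm{cost}(J)\le F_J(z)+B$ for every sub-block $J$ and every point $z$ in its pool.*

**Proof:** We use a sleeping-experts rule, in the manner of [31]. Each pool entry is an expert that is awake in all epochs of its sub-block except the first. Add one fixed expert that is always awake. The number of experts is $Z\le LMT+1$, so $\ln Z=O(\Lambda)$.

During epoch $e$, the coordinator broadcasts the experts that were awake in epoch $e-1$. It collects their costs in that epoch to precision $1/T$, and then broadcasts the decision for epoch $e+1$. As in Lemma 3.2, this fits in one epoch. It keeps separate weights for even and odd epochs, so each set of weights is up to date when it is used.

The weights start at 1, and an awake expert is drawn with probability proportional to its weight. Let $r(z)\in[-1,1]$ be the mean reported cost of this draw minus the reported cost of $z$, divided by $\tau$. The weight of each awake expert is multiplied by $1+\eta r(z)$, where $\eta=\frac12\lceil T/\tau\rceil^{-1/2}$.

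The total weight remains $Z$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, the sum of $r(z)$ over the awake epochs of either parity is at most

$$
\frac{\ln Z}{\eta}+\eta\lceil T/\tau\rceil=O\big(\Lambda\sqrt{T/\tau}\big).
$$

The first epoch of $J$ and the rounding add at most $\tau+2$ to the cost difference. ∎

**Theorem 5.3.** *For every compact metric space of diameter 1 and every network,*

$$
c\ \le\ \frac{R_T^*}{\sqrt{\min\{D,T\}\,T}+\Gamma^{\mathrm{off}}}\ \le\ C\Lambda^4\exp\big(C\sqrt{\ln T\ln\Lambda}\big).
$$

*The right-hand side is $T^{o(1)}$ whenever $\log(N|\mathcal X|)=T^{o(1)}$.*

**Proof:** The lower bound is Lemma 4.1. For the upper bound, consider a sub-block $J_j$. Let $\theta_j$ be the least number with $p_j(F_{J_j}\le\theta_j)\ge1/k$. It is deterministic, because the costs are fixed in advance.

By Lemma 5.1, the pool misses the set $\{F_{J_j}\le\theta_j\}$ with probability at most $(1-1/(2k))^M\le e^{-2\Lambda}$. There are at most $LT$ pools. Thus, with probability at least $1-1/T$, no pool misses its set. Assume this event.

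Write $r_J(x)=\mathrm{cost}(J)-F_J(x)$. We prove by induction that $r_I\le\beta_i$ on $\mathcal X$ for every level-$i$ block $I$. For $i=0$ this holds because $\tau\le\beta_0$.

Let $I$ have sub-blocks $J_1,\dots,J_k$. By Lemma 5.2, $r_{J_j}(x)\le B$ unless $F_{J_j}(x)<\theta_j$. This exceptional set has $p_j$-measure below $1/k$, and on it $r_{J_j}\le\beta_{i-1}$ by induction. Therefore

$$
\mathbb E_{x\sim p_j}\exp\big(r_{J_j}(x)/\beta_{i-1}\big)\le e^{1/k}+e/k\le e^{4/k}.
$$

The same bound is trivial for sub-blocks beyond the horizon. Multiply these inequalities over the indices $j$ of one parity. By the definition of $p_j$, the product telescopes to

$$
\frac1{|\mathcal X|}\sum_{x\in\mathcal X}\exp\Big(\sum_jr_{J_j}(x)/\beta_{i-1}\Big)\le e^4.
$$

Adding the two parities gives $r_I\le2(\ln|\mathcal X|+4)\beta_{i-1}\le\beta_i$, which completes the induction.

One level-$L$ block covers the horizon, so $R_T^*\le(6\Lambda)^L\beta_0+2$. Finally, $\beta_0\le Ck^4\Lambda^3(\sqrt{DT}+\Gamma^{\mathrm{off}})$ and $L\le1+\sqrt{\ln T/\ln\Lambda}$. Substituting the value of $k$, and using $R_T^*\le T$ when $D>T$, proves the theorem. ∎

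## 6 Discussions on Possible Extensions

We have not optimized the logarithmic factor in Theorem 4.3, and its constants can grow exponentially with $n$. Theorem 5.3 covers dimensions as large as $T^{o(1)}$, but with a larger factor in $T$. We do not know whether a black-box reduction with polylogarithmic loss exists.

Both algorithms use the assumption that the costs are fixed in advance. An adversary who reacts to past decisions can learn about the perturbation or the pools. Our lower bounds still apply to such an adversary, but the matching upper bound on every network remains open.

RS also evaluates past costs at newly shortlisted points, which requires full information. Under bandit feedback, the agents would have to share the work of exploration as well. Combining the present methods with those of [14, 15] is a natural next step.

## 7 Conclusion

We determined the minimax regret of decentralized online non-convex optimization on every bandwidth-limited network, up to polylogarithmic factors. It is the sum of a delay term and a term that is already forced by offline optimization. One bit per link per round gives the optimal rate, up to logarithms, in dimensions one and two. In dimension $n\ge3$, every fixed network with fixed bandwidths has minimax regret $\tilde\Theta(T^{1-1/n})$.
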